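# A Smoothed GP Marginal Likelihood Bounds the Test Error of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearizing a trained deep neural network (DNN) gives a Gaussian process (GP) whose marginal likelihood is widely used for model selection. The kernel of this GP is fitted to the labels that it then scores, and it is unclear why the score should be trusted when the network learns features. In this paper, we show that the score can be fooled and that a simple modification makes it valid. We double its log-determinant term and average that term over complex Gaussian noise added to the weights. The result bounds the excess test error of the original nonlinear network, with no linearization error. The bound holds for regression and classification, for any distribution of the labels, and for any training algorithm. It covers tanh, sigmoid and GELU networks of any width, at fixed depth and bounded norms, when the prior is tighter than the usual initialization by a logarithmic factor. We also treat arbitrary smooth regression networks trained on randomly perturbed data. For these, shifting the GP mean by one trace makes its marginal likelihood a stochastic lower bound on the exact Bayesian one.

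## 1 Introduction

The marginal likelihood of a GP has a strong frequentist justification. Its negative logarithm is the sum of a training loss, a squared norm and a log-determinant, and these terms control the prediction error even when the prior is wrong [7]. A criterion of this kind for DNNs would allow us to compare networks using only their training data.

Khan et al. [1] proposed one. Their DNN2GP approach converts a trained network into a GP whose kernel is the tangent kernel at the trained weights. They used its marginal likelihood to tune the weight decay, the noise level and the width, and the method has since become a standard tool [3, 4]. Unfortunately, GP theory does not apply to it. The kernel depends on the labels through all the weights of the network, and the predictor that we deploy is not the linear model that was scored.

We show that the GP guarantee nevertheless extends to nonlinear networks. Our main result, Theorem 1, has the form

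$$
\text{excess test error}\;\lesssim\;\frac{\text{excess training loss}+\text{squared weight norm}+\text{smoothed log-determinant}}{N}.
$$

It holds simultaneously for all weights that satisfy a noise-stability condition. The weights need not minimize anything, and the kernel may change during training. Some smoothing is necessary, as we show by example.

The proof replaces the Laplace approximation by a Brownian motion on the graph of the network over *complex* weights. This graph is a minimal submanifold. As a result, the terms that linearization discards either average to zero or have a favorable sign.

Theorem 2 removes the stability condition for in-sample regression with entire networks. For polynomial networks it also removes the complex numbers from the statement. Theorem 3 relates the GP at a local minimum to the exact Bayesian marginal likelihood.

### 1.1 Related Work

Laplace marginal likelihoods for networks go back to MacKay [2]. Their classical justification requires a regular model of fixed size, and DNNs are singular [6]. Their connection to generalization has also been questioned empirically [5].

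Generalization results based on the tangent kernel usually require a nearly linear network [12, 13]. Curvature-based PAC-Bayes bounds use Gaussian posteriors, and so they assume a quadratic loss [10] or must control a Taylor remainder [11]. Daniely and Granot [14] use smoothness of the activation to obtain norm-based bounds with rate $N^{-1/2}$. Li and Xu [15] bound each trained network by a pointwise dimension built from its layerwise features. To our knowledge, no earlier bound gives the GP complexity, with rate $1/N$ and no linearization error, uniformly over the weights of a nonlinear network.

Several of our ingredients are known. The passage from code lengths to risk follows [8, 9]. Roy et al. [16] sample real weights by a diffusion in the Gauss-Newton metric. Biggs and Guedj [20] write certain shallow networks as exact posterior averages. Klartag [17] uses the fact that holomorphic maps preserve complex martingales. The heat-kernel comparison is due to Cheng, Li and Yau [18], and completing a martingale to a Gaussian is an idea of Maurey (see [19]). Theorem 3 combines the change of variables of Ba et al. [21] with the determinant estimate in Brendle's proof of the logarithmic Sobolev inequality on submanifolds [22].

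## 2 Deep Neural Networks (DNNs) and the GP Marginal Likelihood

We observe $N$ i.i.d. pairs $(x_i,y_i)$ with an unknown conditional density $p^\circ(y|x)$. A DNN has outputs $f_w(x)\in\mathbb R^K$ and weights $w\in\mathbb R^P$. We consider two likelihoods $p(y|f)$. For regression, $K=1$, the likelihood is $\mathcal N(y|f,\sigma^2)$, and we set $\lambda:=\sigma^{-2}$. For classification, the likelihood is the softmax and $\lambda:=1$.

The training losses of the network and of the true distribution are

$$
L(w):=-\sum_i\log p(y_i|f_w(x_i)),\qquad L^\circ:=-\sum_i\log p^\circ(y_i|x_i).
$$

We measure the test error by the squared Hellinger distance at a new input:

$$
H^2(w):=\mathbb E_x\,h^2\big(p^\circ(\cdot|x),\,p(\cdot|f_w(x))\big),\qquad h^2(p,p'):=\int\big(\sqrt p-\sqrt{p'}\big)^2 .
$$

In classification, the excess misclassification rate is at most $2H(w)$.

The prior is $\mathcal N(w_0,\delta^{-1}I)$. Its center $w_0$ does not depend on the data; for example, it may be zero or the initialization. Let $J_w(x)$ be the $K\times P$ Jacobian. Let $r_i$ and $\Lambda_i$ be the gradient and Hessian of $f\mapsto-\log p(y_i|f)$ at $f_w(x_i)$. Keeping $\Lambda_i$ fixed at $w$, we define for other weights $u$

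$$
G(u):=I+\delta^{-1}\sum_iJ_u(x_i)^*\Lambda_iJ_u(x_i),\qquad c(u):=\log\det G(u),
$$

where $*$ denotes the conjugate transpose. The Laplace approximation with the generalized Gauss-Newton matrix has covariance $\delta^{-1}G(w)^{-1}$ and gives the score

$$
-\log Z_{\rm GP}(w):=L(w)+\tfrac\delta2|w-w_0|^2+\tfrac12c(w).\tag{1}
$$

For regression, at a stationary point of the regularized loss, $Z_{\rm GP}$ is exactly the marginal likelihood of the DNN2GP model [1, 3].

For a linear regression model, $\max_wZ_{\rm GP}(w)$ is a probability density over the labels. It therefore cannot be large for too many labelings, and this prevents overfitting. Our goal is to recover this property for DNNs.

## 3 Relating the Marginal Likelihood to Test Error via Complex Weights

In this section, $w$ is any weight vector, such as an iterate of a deep-learning optimizer.

**Step A (Complex Weights):** We assume that $w\mapsto f_w(x)$ extends holomorphically to an open set $\mathcal U_x\subset\mathbb C^P$ containing $\mathbb R^P$, and that the extension is jointly measurable in the weights and the input. We set $f_u(x):=0$ outside $\mathcal U_x$, and $c(u):=0$ outside $\mathcal U:=\bigcap_i\mathcal U_{x_i}$. A complex weight vector $u$ predicts with $\operatorname{Re}f_u(x)$, which defines $L(u)$ and $H^2(u)$.

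Let $\xi,\xi'\sim\mathcal N(0,\delta^{-1}I)$ be independent, and let $\pi$ be the law of $w_0+\xi+\mathrm i\xi'$. Our complexity term is

$$
\Omega(w):=\tfrac\delta2|w-w_0|^2+\mathbb E\,c(w+\xi+\mathrm i\xi').\tag{2}
$$

Compared with (1), the log-determinant is doubled and averaged. It can be estimated by backpropagation in complex arithmetic on the training inputs.

The noise should stay away from singularities of the activation function. Let $B_t$ be a Brownian motion in $\mathbb C^P$ whose $2P$ real coordinates are standard, and put

$$
M:=10+(1+\lambda)N+\sqrt\delta\,|w-w_0|+\sum_i\|r_i\|_1 .
$$

**Definition 1.** The vector $w\in\mathbb R^P$ is *stable* if, for every input $x$, there is a compact set $\mathcal V_x\subset\mathcal U_x$ with two properties.

1. For $u\in\mathcal V_x$, we have $\|f_u(x)-f_w(x)\|_\infty\le\frac14$, and each row of $J_u(x)$ has squared norm at most $\delta$.
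2. Every process $w+\delta^{-1/2}\int_0^tA_s\,dB_s$, with progressively measurable complex matrices satisfying $\|A_s\|_{\rm op}\le1$, stays in the interior of $\mathcal V_x$ for all $t\le2$ with probability at least $1-M^{-5}$.

This condition is easy to verify for standard networks. Consider $d$ layers $z^l=W_la^{l-1}+b_l$, with $a^0=x$, $a^l=\phi(z^l)$ and $f=z^d$. Suppose that all dimensions are at most $m$ and that, for some $\kappa\ge1$,

$$
|x|\le\kappa\sqrt m,\qquad\|W_l\|_{\rm op}\le\kappa,\qquad|b_l|\le\kappa\sqrt m .
$$

Suppose also that $\phi$ is holomorphic on the strip $|\operatorname{Im}z|<1/\kappa$, with $|\phi(0)|\le\kappa$ and $|\phi'|\le\kappa$ there. This includes tanh, sigmoid, softplus, SiLU and GELU. We take $\mathcal U_x$ to be the set of weights for which all hidden preactivations lie in the strip.

**Proposition 1.** *There is a constant $C=C(\kappa,d)$ such that, if $\delta\ge Cm\log(mM)$, then $w$ is stable and*

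$$
\mathbb E\,c(w+\xi+\mathrm i\xi')\le P\log\Big(1+\frac{C\lambda Nm}{\delta P}\Big).\tag{3}
$$

A proof is given in Appendix A.3. The usual initialization has precision of order $m$, so the prior needs to be tighter only by the factor $C\log(mM)$. No lower bound on the width is required.

**Step B (Nonlinear Posterior):** The Laplace approximation takes one Gaussian step from $w$. We instead take infinitesimal complex steps and recompute the covariance after each of them:

$$
du_t=\delta^{-1/2}G(u_t)^{-1/2}\,dB_t,\qquad u_0=w.\tag{4}
$$

Our posterior $q$ is the law of $u_1$, conditioned on the path staying inside the sets $\mathcal V_{x_i}$.

**Lemma 1.** *For every dataset, every stable $w$ and every $\alpha\in(0,1]$,*

$$
\alpha\,\mathbb E_qL(u)+\mathrm{KL}(q\|\pi)\le\alpha L(w)+\Omega(w)+\tfrac14,\tag{5}
$$

$$
H^2(w)\le(10+\lambda)\Big(\mathbb E_qH^2(u)+\frac1{4N}\Big).\tag{6}
$$

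A proof is given in Appendix A.1. Inequality (5) says that the GP formula bounds the variational objective of the nonlinear model. Inequality (6) transfers guarantees from $q$ back to the deterministic network.

**Step C (Test Error):** We can now state our main result.

**Theorem 1.** *Fix the architecture, the likelihood, $w_0$ and $\delta$.*

*(a) For any inputs $x_1,\dots,x_N$, there is a probability density $\bar p$ over the labels such that, for all labels and all stable $w$,*

$$
e^{-L(w)-\Omega(w)}\le2\,\bar p(y_1,\dots,y_N).
$$

*(b) Let $\alpha\in[\frac12,1)$ and $\eta\in(0,1)$. For any data distribution, with probability at least $1-\eta$, all stable $w$ satisfy*

$$
H^2(w)\le\frac{10+\lambda}{(1-\alpha)N}\Big[\alpha\big(L(w)-L^\circ\big)+\Omega(w)+\log\frac2\eta\Big].\tag{7}
$$

A proof is given in Appendix A.2.

**Model selection:** To compare $n$ prespecified architectures or priors, replace $\eta$ by $\eta/n$. The unknown $L^\circ$ is the same for all candidates. For a given likelihood, the candidate with the smallest score $L+\Omega/\alpha$ therefore has the smallest bound. In classification $L^\circ\ge0$, so this term can also be dropped.

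**Relationship to other bounds:** Write $R=|w-w_0|$. Under Proposition 1, two crude estimates of the log-determinant recover familiar rates. Taking the smallest allowed $\delta$ in (3) gives $\Omega=\tilde O(P+mR^2)$, which is parameter counting. Using $\log(1+t)\le t$ and choosing $\delta$ from a dyadic grid gives

$$
\Omega/N=\tilde O\big(R\sqrt{\lambda m/N}+mR^2/N\big),
$$

which is the order obtained in [14]. Theorem 1 keeps the whole spectrum of the kernel near the trained weights, so it also benefits from spectral decay as GP bounds do. For a linear regression model, (2) is the complexity in [7] with the log-determinant doubled.

**Removing stability and complex noise:** For entire networks, an in-sample version needs no condition on $w$, $\delta$ or $\sigma$.

**Theorem 2.** *Consider regression with fixed inputs, and suppose that each $f_w(x_i)$ is an entire function of $w$. Then Theorem 1(a) holds for all $w\in\mathbb R^P$, with $1$ in place of $2$. If the labels are independent with $y_i\sim\mathcal N(f^\circ_i,\sigma^2)$ and $\alpha\in(0,1)$, then with probability at least $1-\eta$, all $w\in\mathbb R^P$ satisfy*

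$$
\frac{\alpha(1-\alpha)}{2\sigma^2}\sum_i\big(f_w(x_i)-f_i^\circ\big)^2\le\alpha\big(L(w)-L^\circ\big)+\Omega(w)+\log\frac1\eta .
$$

*If the outputs are polynomials of degree at most $k\ge1$ in $w$, both statements also hold with $\Omega$ replaced by*

$$
\Omega_{\mathbb R}(w):=k^2\Big(2\delta|w-w_0|^2+\max_{0\le t\le1}\mathbb E\,c(w+t\xi)\Big).
$$

A proof is given in Appendix A.4. The term $\Omega_{\mathbb R}$ involves only ordinary DNN2GP kernels at real weights. For entire networks that are not polynomial, $\Omega$ may be infinite.

## 4 Relating Minima of the Loss to the Exact Marginal Likelihood via Random Perturbations

In this section, we perturb the training problem instead of the kernel. This lets us use the unsmoothed kernel with the original factor $\frac12$. We consider regression and assume only that $f(w):=(f_w(x_i))_{i\le N}$ is twice continuously differentiable. We write $J$ for its Jacobian and $y$ for the vector of labels.

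**Step A (Perturbed Training):** Draw independent standard Gaussian vectors $e\in\mathbb R^N$ and $e'\in\mathbb R^P$. Let $\mathcal M$ be the set of all local minimizers of

$$
\frac1{2\sigma^2}\big|y+\sigma e-f(w)\big|^2+\frac\delta2\big|w-w_0-\delta^{-1/2}e'\big|^2 .
$$

**Step B (Linear Model):** Let $\Sigma:=\delta^{-1}G(w)^{-1}$ and $s_i:=\operatorname{tr}(\Sigma\,\nabla^2f_i(w))$. We model the *unperturbed* labels by

$$
y=f(w)+s+J(v-w)+\epsilon,\qquad v\sim\mathcal N(w_0,\delta^{-1}I),\quad\epsilon\sim\mathcal N(0,\sigma^2I).
$$

For $s=0$ and $w_0=0$, this is the linear model of [1].

**Step C (GP Model):** The corresponding GP has marginal likelihood

$$
\widetilde Z(w):=\mathcal N\big(y\,\big|\,f(w)+s+J(w_0-w),\ \sigma^2I+\delta^{-1}JJ^\top\big).
$$

**Theorem 3.** *For every dataset and every measurable $\psi\ge0$,*

$$
\mathbb E_{e,e'}\sum_{w\in\mathcal M}\widetilde Z(w)\,\psi(w)\le\int\psi(w)\,e^{-L(w)}\,\mathcal N(w|w_0,\delta^{-1}I)\,dw,\tag{8}
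$$

*with equality for linear models. Moreover, for $\alpha\in[\frac12,1)$, with probability at least $1-\eta$ over the data and the perturbations, all $w\in\mathcal M$ satisfy*

$$
(1-\alpha)NH^2(w)\le-\log\widetilde Z(w)-(1-\alpha)L(w)-\alpha L^\circ+\log\frac1\eta .
$$

A proof is given in Appendix A.5. For $\psi=1$, the right side of (8) is the exact marginal likelihood $Z$ of the Bayesian DNN. With probability at least $1-\eta$, every local minimum therefore has $\widetilde Z(w)\le Z/\eta$. This holds at every width and depth, including for singular models.

## 5 Examples

### 5.1 The Unmodified Score Can Fit Every Labeling

Consider binary classification with the single logit $f_w(x)=a\tanh(w^\top x)$, where $a>0$ is fixed. Let $w_0=0$, and let $x_i$ be the $i$-th basis vector of $\mathbb R^N$ divided by $\varepsilon$. Fix any labels and let $w_*$ be a global minimizer of the regularized loss.

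The data term is always at least $N\log(1+e^{-a})$. The weights $w_i=\pm\sqrt\varepsilon$ show that the regularized minimum tends to this value as $\varepsilon\to0$. Hence $w_*\to0$. Stationarity gives $r_i\,\partial_if_{w_*}(x_i)=-\delta w_{*,i}$, where the scalar residual satisfies $|r_i|\ge(1+e^a)^{-1}$. The Jacobian therefore tends to zero, and

$$
Z_{\rm GP}(w_*)\to(1+e^{-a})^{-N}.
$$

For large $a$, the score (1) assigns probability close to one to each of the $2^N$ labelings.

### 5.2 Smoothing Is Needed Even for Stable Weights

Take regression with $\sigma=\delta=1$ and $w_0=0$. Fix $P\ge2$ and let each input $x\in\{1,\dots,P\}$ occur $N/P$ times. Define

$$
f_w(x)=\gamma\,(3\varepsilon^2w_x-w_x^3),\qquad\gamma=(\log N)^{-4},\quad\varepsilon=N^{-1/8}.
$$

At the $2^P$ points $w\in\{\pm\varepsilon\}^P$, we have $c(w)=0$ and $|w|\to0$. These points are stable when $N$ is large and $\max_i|y_i|\le N$. Indeed, we can take $\mathcal V_x=\{\|u-w\|_\infty\le\log N\}$, whose exit probability is at most $4Pe^{-(\log N)^2/16}$.

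The outputs are $\pm2\gamma\varepsilon^3$, and $\gamma\varepsilon^3\sqrt{N/P}\to\infty$. The $2^P$ label distributions thus become mutually singular, and the integral of their maximum tends to $2^P$. Theorem 1(a) is consequently false with $\Omega$ replaced by $C(\delta|w|^2+c(w))$, for every constant $C$.

### 5.3 The Laplace Posterior Cannot Replace the Diffusion

Take $N=1$, $\sigma=\delta=1$ and $f_w=\sum_{j\le P/2}w_{2j-1}w_{2j}$, at $w=w_0=0$. The Laplace posterior equals the prior, and sampling from it increases the expected loss by $P/4$. In contrast, Jensen's inequality gives $\Omega(w)\le\log(1+2P)$.

## 6 Discussion and Future Work

In this paper, we show that the complexity measure of GP regression remains valid for finite-width nonlinear networks once its log-determinant is smoothed and doubled. This gives a frequentist basis for the kind of model selection proposed in [1], and our examples show why a modification is needed.

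Several limitations remain. The constant in Proposition 1 grows exponentially with depth, and ReLU networks are not covered. We do not know whether the doubling in (2) is necessary. Theorem 3 is one-sided and can be loose when the shift $s$ is large. Finally, we have not run experiments, and it would be useful to measure how much smoothing changes the score on practical networks.

## References

[1] M. E. Khan, A. Immer, E. Abedi, M. Korzepa. Approximate inference turns deep networks into Gaussian processes. *NeurIPS*, 2019.

[2] D. MacKay. A practical Bayesian framework for backpropagation networks. *Neural Computation*, 1992.

[3] A. Immer, M. Bauer, V. Fortuin, G. Rätsch, M. E. Khan. Scalable marginal likelihood estimation for model selection in deep learning. *ICML*, 2021.

[4] E. Daxberger et al. Laplace redux: effortless Bayesian deep learning. *NeurIPS*, 2021.

[5] S. Lotfi et al. Bayesian model selection, the marginal likelihood, and generalization. *ICML*, 2022.

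[6] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[7] M. Seeger, S. Kakade, D. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inf. Theory*, 2008.

[8] A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.

[9] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

[10] R. Yang, J. Mao, P. Chaudhari. Does the data induce capacity control in deep learning? *ICML*, 2022.

[11] H. Ju, D. Li, H. Zhang. Robust fine-tuning of deep neural networks with Hessian-based generalization guarantees. *ICML*, 2022.

[12] Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*, 2019.

[13] H. Naganuma et al. Takeuchi's information criteria as generalization measures for DNNs close to NTK regime. arXiv:2602.23219, 2026.

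[14] A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.

[15] S. Li, Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.

[16] H. Roy et al. Reparameterization invariance in approximate Bayesian inference. *NeurIPS*, 2024.

[17] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.*, 2018.

[18] S.-Y. Cheng, P. Li, S.-T. Yau. Heat equations on minimal submanifolds and their applications. *Amer. J. Math.*, 1984.

[19] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

[20] F. Biggs, B. Guedj. Non-vacuous generalisation bounds for shallow neural networks. *ICML*, 2022.

[21] Y. Ba, J. de Wiljes, D. Oliver, S. Reich. Randomized maximum likelihood based posterior sampling. *Comput. Geosci.*, 2022.

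[22] S. Brendle. The logarithmic Sobolev inequality for a submanifold in Euclidean space. *Comm. Pure Appl. Math.*, 2022.

[23] T. van Erven, P. Harremoës. Rényi divergence and Kullback-Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

## A Proofs

We repeatedly use two consequences of Itô's formula. If $du_t=A_t\,dB_t$ with complex matrices $A_t$, then a holomorphic function of $u_t$ is a local martingale, and a smooth plurisubharmonic function of $u_t$ is a local submartingale.

### A.1 Proof of Lemma 1

We first bound the density of the diffusion. We then compare its endpoint with a Gaussian, and finally pass from the posterior back to $w$. Rescaling the weights, we may assume $\delta=1$.

**The likelihood.** Let $\Psi(f)$ be $f^2/(2\sigma^2)$ for regression and $\log\sum_je^{f_j}$ for classification. Write $\Lambda=\nabla^2\Psi(f)$ and $|a|_\Lambda^2=a^*\Lambda a$. Then

$$
|a|_\Lambda^2\le\lambda\|a\|_\infty^2,\qquad\tfrac12\Lambda\preceq\nabla^2\Psi(f+a)\preceq2\Lambda\quad\text{for real }a\text{ with }\|a\|_\infty\le\tfrac14.\tag{9}
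$$

Both claims are immediate for regression. For the softmax with probability vector $p$, the first follows from $\Lambda\preceq\operatorname{diag}(p)$. The second holds because $v^\top\Lambda v$ is the variance of $v$ under $p$, and the shift $a$ changes each probability by a factor of at most $e^{1/2}$.

The same diagonal bound and Definition 1 give $0\le c\le\operatorname{tr}(G-I)\le\lambda N\le M$ on $\mathcal V:=\bigcap_i\mathcal V_{x_i}$.

**The process.** Choose a bounded open set $\mathcal O\supset\mathcal V$ with smooth boundary and closure in $\mathcal U$. Choose a smooth cutoff $\chi:\mathbb C^P\to[0,1]$ that equals one on $\mathcal O$ and has compact support in $\mathcal U$. Put $A=\chi G^{-1/2}+(1-\chi)I$.

On $[0,1]$, solve $du_t=A(u_t)\,dB_t$ with $u_0=w$. This agrees with (4) inside $\mathcal O$. On $[1,2]$, continue with

$$
du_t=S^{1/2}dB_t,\qquad S:=I-\int_0^1A(u_t)A(u_t)^*\,dt .
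$$

Both coefficients have operator norm at most one. Let $\tau_x$ be the exit time from the interior of $\mathcal V_x$, and let $\tau=\min_i\tau_{x_i}$. Stability gives

$$
\mathbb P(\tau\le2)\le NM^{-5}\le M^{-4}.\tag{10}
$$

Define $\mu:=\mathbb P(u_1\in\cdot\,,\ \tau>1)$, so that $q=\mu/\mathbb P(\tau>1)$.

**The density.** Let $\Delta_i(u)=f_u(x_i)-f_w(x_i)$ and $F(u)=(\Lambda_i^{1/2}\Delta_i(u))_{i\le N}$. Then $G=I+F'^*F'$. The map $X(u)=(u-w,F(u))$ parametrizes a complex submanifold $\mathcal S$ of real dimension $2P$. Its volume element is $\det G\,du=e^{c}\,du$. Like every complex submanifold of Euclidean space, it has zero mean curvature.

Inside $\mathcal O$ and for $t\le1$, we have $dX(u_t)=X'G^{-1/2}dB_t$. The matrix $X'G^{-1/2}$ is an isometry onto the tangent space. Since the mean curvature vanishes, the generator of this process is $\frac12\Delta_{\mathcal S}$, where $\Delta_{\mathcal S}$ is the Laplace-Beltrami operator.

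Put $U=|X|^2$ and $k_t=(2\pi t)^{-P}e^{-U/(2t)}$. Zero mean curvature gives $\Delta_{\mathcal S}U=4P$, and we always have $|\nabla_{\mathcal S}U|^2\le4U$. Hence

$$
\big(\partial_t-\tfrac12\Delta_{\mathcal S}\big)k_t=\frac{4U-|\nabla_{\mathcal S}U|^2}{8t^2}\,k_t\ge0 .
$$

Take $0\le\varphi\in C_c^\infty(\mathcal O)$. Let $v\ge0$ solve $\partial_tv+\frac12\Delta_{\mathcal S}v=0$ on $\mathcal O$, with zero boundary values and $v(1,\cdot)=\varphi$. Its outward normal derivative $\partial_\nu v$ is nonpositive. Green's identity gives

$$
\frac d{dt}\int_{\mathcal O}vk_t\,d\mathrm{vol}=\int_{\mathcal O}v\,\big(\partial_t-\tfrac12\Delta_{\mathcal S}\big)k_t\,d\mathrm{vol}-\frac12\int_{\partial\mathcal O}k_t\,\partial_\nu v\ \ge0 .
$$

As $t\downarrow0$, the integral of $vk_t$ tends to $v(0,w)$. This is the expectation of $\varphi(u_1)$ for the process killed on leaving $\mathcal O$. Paths with $\tau>1$ are not killed, so $\mu\le k_1e^c\,du$. Dividing by the density of $\pi$, we obtain

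$$
\log\frac{d\mu}{d\pi}(u)\le\tfrac12|w-w_0|^2+\operatorname{Re}\big[(w-w_0)^\top(u-w)\big]-\tfrac12|F(u)|^2+c(u).\tag{11}
$$

**The loss.** For $u\in\mathcal V$, Taylor's theorem in the outputs and (9) give

$$
L(u)\le L(w)+\sum_ir_i^\top\operatorname{Re}\Delta_i+|\operatorname{Re}F|^2 .
$$

Also $|\operatorname{Re}F|^2=\frac12|F|^2+\frac12\operatorname{Re}(F^\top F)$. We multiply the loss bound by $\alpha\le1$ and add (11). The terms in $|F|^2$ have a nonpositive sum, which leaves

$$
\alpha L(u)+\log\frac{d\mu}{d\pi}(u)\le\alpha L(w)+\tfrac12|w-w_0|^2+c(u)+\operatorname{Re}g(u),\tag{12}
$$

where

$$
g(u):=(w-w_0)^\top(u-w)+\alpha\sum_ir_i^\top\Delta_i(u)+\tfrac\alpha2F(u)^\top F(u).
$$

The function $g$ is holomorphic and $g(w)=0$. Thus $\mathbb E\,g(u_{\tau\wedge1})=0$. By the Itô isometry, Definition 1 and (9),

$$
\|\operatorname{Re}g(u_{\tau\wedge1})\|_{L^2}\le|w-w_0|+\tfrac14\sum_i\|r_i\|_1+\tfrac{\lambda N}{32}\le M .
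$$

Cauchy-Schwarz and (10) now give

$$
\mathbb E_q\operatorname{Re}g=-\frac{\mathbb E[\operatorname{Re}g(u_\tau);\,\tau\le1]}{\mathbb P(\tau>1)}\le\frac2M .
$$

**The log-determinant.** By the Cauchy-Binet formula, $\det G$ is a sum of squared moduli of holomorphic functions. Therefore $c$ is plurisubharmonic on $\mathcal U$, and $c(u_{t\wedge\tau})$ is a bounded submartingale.

For $\theta\in\mathbb C^P$, the martingale $\operatorname{Re}\,\theta^*(u_t-w)$ has quadratic variation exactly $|\theta|^2$ at time $2$, by the choice of $S$. Its exponential martingale shows that its value at time $2$ is $\mathcal N(0,|\theta|^2)$. Hence $u_2$ has the law of $w+\xi+\mathrm i\xi'$. It follows that

$$
\mathbb E[c(u_1);\tau>1]\le\mathbb E[c(u_{\tau\wedge2});\tau>1]\le\mathbb E\,c(w+\xi+\mathrm i\xi')+M\,\mathbb P(\tau\le2).
$$

Since $c\le M$ on $\mathcal V$, conditioning on $\tau>1$ adds at most $M\,\mathbb P(\tau\le1)$. So $\mathbb E_qc\le\mathbb E\,c(w+\xi+\mathrm i\xi')+2M^{-3}$.

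Finally, $-\log\mathbb P(\tau>1)\le2M^{-4}$. Integrating (12) against $q$ proves (5), because $2M^{-1}+2M^{-3}+2M^{-4}<\frac14$ for $M\ge10$.

**From the posterior to the network.** Fix a test input $x$. Write $f=f_w(x)$, $p_a=p(\cdot|f+a)$ and $p^\circ=p^\circ(\cdot|x)$. For real $a,b$ with sup-norm at most $\frac14$, we have $h^2(p_a,p_b)=2(1-e^{-\beta})$, where

$$
\beta=\tfrac12\Psi(f+a)+\tfrac12\Psi(f+b)-\Psi\big(f+\tfrac{a+b}2\big).
$$

By (9), $\frac1{16}|a-b|_\Lambda^2\le\beta\le\frac14|a-b|_\Lambda^2\le\frac\lambda{16}$. Using $\beta/(1+\beta)\le1-e^{-\beta}\le\beta$, we get

$$
\frac{|a-b|_\Lambda^2}{8+\lambda/2}\le h^2(p_a,p_b)\le\tfrac12|a-b|_\Lambda^2 .
$$

Now take $a=\operatorname{Re}f_{u_{\tau_x\wedge1}}(x)-f$. This vector has mean zero and sup-norm at most $\frac14$. If $a'$ is an independent copy, then

$$
\mathbb Eh^2(p_0,p_a)\le\tfrac14\mathbb E|a-a'|_\Lambda^2\le\big(2+\tfrac\lambda8\big)\mathbb Eh^2(p_a,p_{a'})\le\big(4+\tfrac\lambda4\big)\mathbb Eh^2(p^\circ,p_a).
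$$

The last step uses $\mathbb E\|Y-Y'\|^2\le2\mathbb E\|Y-y_0\|^2$ for i.i.d. vectors in a Hilbert space. The triangle inequality then gives $h^2(p^\circ,p_0)\le(10+\lambda)\,\mathbb Eh^2(p^\circ,p_a)$.

Outside an event of probability at most $(N+1)M^{-5}$, both $\tau$ and $\tau_x$ exceed $1$, and $p_a$ is the prediction of $u_1$. Since $h^2\le2$,

$$
\mathbb Eh^2(p^\circ,p_a)\le\mathbb E_q\,h^2\big(p^\circ,p(\cdot|\operatorname{Re}f_u(x))\big)+2(N+1)M^{-5}.
$$

The last term is at most $1/(4N)$. Averaging over $x$ proves (6). ∎

### A.2 Proof of Theorem 1

For (a), let $\bar p:=\int e^{-L(u)}d\pi(u)$. This is a mixture of densities over the labels. Jensen's inequality gives $-\log\bar p\le\mathbb E_qL+\mathrm{KL}(q\|\pi)$. Now apply (5) with $\alpha=1$ and use $e^{1/4}<2$.

For (b), let $D_\alpha(u)$ be the Rényi divergence of order $\alpha$ of the joint law of $(x,y)$ under $u$ from the true joint law. It is nondecreasing in $\alpha$ [23], so

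$$
D_\alpha(u)\ge D_{1/2}(u)=-2\log\big(1-\tfrac12H^2(u)\big)\ge H^2(u).
$$

By independence of the data, for each fixed $u$,

$$
\mathbb E\,e^{-\alpha(L(u)-L^\circ)}=e^{-(1-\alpha)ND_\alpha(u)}\le e^{-(1-\alpha)NH^2(u)}.\tag{13}
$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\eta$,

$$
\int e^{(1-\alpha)NH^2(u)-\alpha(L(u)-L^\circ)}\,d\pi(u)\le1/\eta .
$$

On this event, Jensen's inequality gives, simultaneously for all distributions $q$,

$$
(1-\alpha)N\,\mathbb E_qH^2\le\alpha(\mathbb E_qL-L^\circ)+\mathrm{KL}(q\|\pi)+\log(1/\eta).
$$

For each stable $w$, we insert the posterior of Lemma 1 and use (5) and (6). The additive errors sum to at most $\frac14+\frac18<\log2$, which gives (7). ∎

### A.3 Proof of Proposition 1

Let $\rho=1/(4\kappa)$. Define $\mathcal V_x$ by two sets of constraints. Each weight matrix and bias vector differs from its value at $w$ by at most $1$ in operator norm. Each coordinate of $z^1,\dots,z^d$ differs from its value at $w$ by at most $\rho$. Induction over the layers shows that $\mathcal V_x$ is a compact subset of $\mathcal U_x$, and that points at which all constraints are strict are interior.

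On the strip, $|\phi(z)|\le\kappa+\kappa|z|$. Hence $|a^l|\le C_0\sqrt m$ on $\mathcal V_x$. The gradient of $z_j^l$ with respect to $W_{l'}$ has rank one and norm at most $(\kappa(\kappa+1))^{l-l'}|a^{l'-1}|$. The gradient with respect to $b_{l'}$ obeys the same bound without the last factor. Therefore $|\nabla z_j^l|^2\le C_1m$ on $\mathcal V_x$, where $C_0$ and $C_1$ depend only on $\kappa$ and $d$. This proves the first property in Definition 1 when $\delta\ge C_1m$.

For the second property, stop the process when a constraint first becomes tight. A continuous martingale that starts at zero and has quadratic variation at most $V$ reaches the level $t>0$ with probability at most $e^{-t^2/(2V)}$.

- The real and imaginary parts of each preactivation are martingales with $V=2C_1m/\delta$. One of them must move by $\rho/2$ for its constraint to become tight.
- For a weight or bias increment $D$, we have $\|D\|_{\rm op}\le2\max\operatorname{Re}(a^*Db)$, where $a$ and $b$ range over $\frac14$-nets of the complex unit spheres. Each net has at most $9^{2m}$ points, and each $\operatorname{Re}(a^*Db)$ is a martingale with $V=2/\delta$.

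The exit probability is thus at most

$$
4dm\,e^{-\rho^2\delta/(16C_1m)}+2d\,9^{4m}e^{-\delta/16}.
$$

This is at most $M^{-5}$ when $\delta\ge Cm\log(mM)$ and $C$ is large enough.

For (3), the same gradient calculation applies on all of $\mathcal U_x$, with $C_1$ replaced by a polynomial in the operator norms of the noise blocks. For $\delta\ge m$, each moment of these norms is bounded by a constant. Hence $\mathbb E[\operatorname{tr}(G-I);\,\mathcal U]\le C\lambda Nm/\delta$. The inequality $c\le P\log(1+\operatorname{tr}(G-I)/P)$ and Jensen's inequality finish the proof. ∎

### A.4 Proof of Theorem 2

Rescale so that $\delta=\sigma=1$, and assume $\Omega(w)<\infty$. The coefficient of (4) is bounded and locally Lipschitz on all of $\mathbb C^P$. The solution therefore exists without a cutoff, and we let $q$ be the unconditioned law of $u_1$.

Exhausting $\mathbb C^P$ by balls proves (11) for $q$. The loss is quadratic in the outputs, so (12) also holds everywhere. Since $\|F'G^{-1/2}\|_{\rm op}\le1$, both $u_t$ and $F(u_t)$ have bounded quadratic variation. Hence $F(u_t)$ and $g(u_t)$ are true martingales, which gives $\mathbb E_qF=0$ and $\mathbb E_qg=0$.

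Given the path up to time $1$, the law of $u_2-u_1$ is invariant under multiplication by unit complex numbers. The sub-mean inequality for $c\ge0$ gives

$$
\mathbb E\,c(u_1)\le\mathbb E\,c(u_2)=\mathbb E\,c(w+\xi+\mathrm i\xi').
$$

Thus (5) holds without the term $\frac14$, and the first claim follows as in A.2.

For the second claim, replace (13) by the Gaussian identity

$$
\mathbb E\,e^{-\alpha(L(u)-L^\circ)}=\exp\Big(-\tfrac{\alpha(1-\alpha)}2\sum_i\big(\operatorname{Re}f_u(x_i)-f_i^\circ\big)^2\Big).
$$

Repeat the argument of A.2, and apply Jensen's inequality using $\mathbb E_q\operatorname{Re}f_u(x_i)=f_w(x_i)$.

For polynomials, we apply these two claims with prior precision $4k^2$. Let $J(u)$ be the stacked Jacobian and let $\xi,\xi'$ be standard Gaussian. Put $\hat J=\frac1{2k}J\big(w+\frac{\xi+\mathrm i\xi'}{2k}\big)$. It suffices to show that

$$
\mathbb E\log\det(I+\hat J^*\hat J)\le k^2\max_{0\le t\le1}\mathbb E\,c(w+t\xi),\tag{14}
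$$

where $c$ is still defined with precision $1$.

The map $(a,b)\mapsto J(w+(a\xi+b\xi')/\sqrt2)$ has degree less than $k$ in each variable. Let $t_1,\dots,t_k$ be the zeros of the Chebyshev polynomial $T_k$, let $\ell_j$ be their Lagrange polynomials, and let $J_{jl}$ be the value of the map at $(t_j,t_l)$. With $\omega=1/(\sqrt2k)$, interpolation gives

$$
\hat J=\sum_{j,l}\beta_{jl}J_{jl},\qquad\beta_{jl}=\frac{\ell_j(\omega)\,\ell_l(\mathrm i\omega)}{2k}.
$$

Discrete orthogonality of the Chebyshev polynomials gives

$$
\sum_j|\ell_j(z)|^2=\frac1k\Big(1+2\sum_{n=1}^{k-1}|T_n(z)|^2\Big).
$$

For $n<k$, we have $|T_n(\omega)|\le1$ and $|T_n(\mathrm i\omega)|^2\le\cosh^2(1/\sqrt2)<2$. So $\sum|\beta_{jl}|^2\le8/(4k^2)\le1$ for $k\ge2$, and the sum equals $\frac14$ for $k=1$.

By Cauchy-Schwarz, $\hat J^*\hat J\preceq\sum_{j,l}J_{jl}^\top J_{jl}$. The function $\log\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices. Each of the $k^2$ matrices $J_{jl}$ has the law of $J(w+t\xi)$ with $t=\sqrt{(t_j^2+t_l^2)/2}\le1$. This proves (14). ∎

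### A.5 Proof of Theorem 3

Rescale and translate so that $\delta=\sigma=1$ and $w_0=0$. A point $w$ is stationary, with residual $\rho=y+e-f(w)$, exactly when

$$
(e',e)=\Phi(w,\rho):=\big(w-J^\top\rho,\ \rho+f(w)-y\big).
$$

The map $\Phi$ is continuously differentiable. Its Jacobian determinant is $\det Q$, where $Q=G-\sum_i\rho_i\nabla^2f_i(w)$ is the Hessian of the perturbed loss. By Sard's theorem, almost surely all stationary points are nondegenerate. The set $\mathcal M$ then consists of those with $Q\succ0$.

At such a point, applying $t\le e^{t-1}$ to the eigenvalues of $G^{-1}Q$ gives

$$
\det Q\le\det G\cdot e^{\operatorname{tr}(G^{-1}Q)-P}=\det G\cdot e^{-\rho^\top s}.
$$

Let $\varphi$ denote the standard Gaussian density in any dimension. By the area formula, the left side of (8) is at most

$$
\int\widetilde Z(w)\psi(w)\det G\left[\int\varphi(w-J^\top\rho)\,\varphi\big(\rho+f(w)-y\big)\,e^{-\rho^\top s}\,d\rho\right]dw .
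$$

Put $V=I+JJ^\top$ and $b=y-f(w)-s+Jw$, so that $\widetilde Z(w)=\mathcal N(b|0,V)$. The inner integral equals

$$
\varphi(w)\,e^{-L(w)}\int e^{\rho^\top b-\frac12\rho^\top V\rho}\,d\rho=\frac{\varphi(w)\,e^{-L(w)}}{\det V\cdot\widetilde Z(w)} .
$$

Since $\det V=\det G$, this proves (8). For a linear model, $Q=G$ and $s=0$, so every step is an equality.

For the risk bound, apply (8) with

$$
\psi(w)=\exp\big((1-\alpha)NH^2(w)+(1-\alpha)L(w)+\alpha L^\circ\big).
$$

By (13), the right side of (8) has expectation at most one over the data. Markov's inequality shows that, with probability at least $1-\eta$, we have $\widetilde Z(w)\psi(w)\le1/\eta$ for all $w\in\mathcal M$. Taking logarithms completes the proof. ∎
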